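# Optimum Transmission Window for Gated-Limited EPONs with Many ONUs near Full Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Ethernet Passive Optical Network (EPON) with gated-limited service, Huang, Ye, Lee and Hu choose the maximum transmission window so that a report reaches it with probability at most $\varepsilon$. They estimate this probability by treating the optical network units (ONUs) as independent. This paper determines it in the coupled network. We consider $N\ge2$ identical ONUs with Poisson arrivals, a constant polling overhead and packet times of finite third moment. We give an explicit formula whose error vanishes as the load $\rho$ tends to one, uniformly in $N$ and in all stable windows. In this limit the independence rule is safe if $N(1-\rho)\to\infty$, whereas its overflow probability tends to one if $N(1-\rho)\to0$. In between we prove a crossover law, in which the ONUs behave as bulk-service queues sharing a random cycle length of explicit, non-Gaussian distribution. We obtain the asymptotically smallest admissible window in each regime. We also obtain it for a large network in which a fixed number of malicious ONUs fill their windows with unit-length packets.

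## I. Introduction

The ONUs of an EPON share one upstream channel, which the optical line terminal assigns to them in turn. Each ONU closes its transmission window (TW) by reporting its backlog. Under gated-limited service, its next grant is the reported number of packets or a limit $M$, whichever is smaller [1], [2]. The limit keeps one user from capturing the channel, but it should seldom restrict a user who respects the subscribed rate.

Huang, Ye, Lee and Hu [1] turned this requirement into a design criterion. If $L$ is the reported queue length in steady state, the optimum TW size $M^*$ is the smallest stable limit with

$$\Pr\{L\ge M\}\le\varepsilon. \tag{1}$$

We call the left side the *overflow probability*. Assuming that $N$ is large enough for the TWs to be independent, they obtain a rule of the form $\mu+O(\sqrt\mu)$, where $\mu$ is the mean grant.

However, every grant lengthens the cycle of every ONU, and a longer cycle produces larger grants. We ask which window satisfies (1) when this feedback is kept, and how large $N$ must be before it can be ignored.

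### A. Previous Works Related to Polling with Limited Service

Without a limit, gated polling has a branching structure. Delays in gated EPONs were analyzed in [3]. For a fixed number of queues, branching disciplines have Bessel and gamma limits in heavy traffic [4], [5].

A finite limit destroys this structure. Borst, Boxma and Levy [6] selected limits from approximations of the waiting cost. Boon and Winands [7] derived heavy-traffic limits for fixed service limits when a single queue becomes critical. In the present problem all queues become critical together, and $M$ grows with the load.

The closest work on many queues is by Meyfroyt, Boon, Borst and Boxma [8]. They let $N\to\infty$ at fixed load, where the scaled cycle becomes deterministic and each queue becomes a bulk-service queue. With square-root spare capacity, such a queue is described by the maximum of a Gaussian random walk [9], [10]. Atar [11] takes a joint many-station and heavy-traffic limit for Jackson networks, in which the stations become independent. To our knowledge, no earlier result gives the overflow probability when $N$ and $1/(1-\rho)$ grow together. In that limit the dependence between ONUs can survive.

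### B. Our Approach and Contributions

The workload per ONU changes slowly and obeys a one-dimensional balance equation. The difficulty is to show that it determines both the cycle length and the distribution of each queue. We do this with a variance inequality that holds for all parameters and becomes an equality in the limit.

Several tools are borrowed. Monotonicity of polling systems appears in [12], and workload balance underlies the pseudo-conservation laws [13]. Quadratic drift identities and stationary Taylor expansions are used as in [14], [15]. The comparison with a family of constant-rate systems follows the coupling method for attractive particle systems [16].

Under the assumptions of Section III, and as $\rho\to1$, we obtain the following.

1. We find the overflow probability when $N(1-\rho)$ has a positive finite limit, and a single formula that is accurate uniformly in $N$ and $M$ (Theorem 2). Both also cover classical gated-limited polling.
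2. We determine $M^*-\mu$ to first order. The rule of [1] asymptotically meets (1) for every $\varepsilon$ exactly when $N(1-\rho)\to\infty$ (Corollaries 1 and 2).
3. We find $M^*$ when $N\to\infty$ and a fixed number of ONUs are saturated with unit-length packets. One such ONU keeps the others in the crossover regime even if the subscribed load approaches one arbitrarily fast (Theorem 3).

Section II explains the mechanism, Section III analyzes the coupled model, and Section IV selects the window. Section V concludes, and the appendices contain the two longer proofs.

## II. Motivation and Overview

We begin with an informal calculation. In one cycle, the input to an ONU has variance of order $\mu$, so the average over all ONUs has variance of order $\mu/N$. This looks negligible. But a fraction $\rho$ of any excess work returns in the next cycle, so these fluctuations accumulate over about $1/(1-\rho)$ cycles. The common fluctuation therefore has variance of order $\mu/(N(1-\rho))$. It competes with the individual one when $N(1-\rho)$ is of order one.

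Adding the two variances does not give the answer. When the input per cycle approaches $M$, extra work stops lengthening the cycle and collects in the buffers. The network then stays close to the limit until that backlog has drained.

We measure time in mean packet transmission times and number the REPORTs of all ONUs consecutively. The notation is listed below.

| Symbol | Meaning |
|---|---|
| $G$ | Overhead per TW (guard time and REPORT) |
| $\lambda$, $\rho=N\lambda$ | Arrival rate per ONU, total load |
| $\gamma$ | Second moment of the packet time |
| $\mu=\rho G/(1-\rho)$ | Mean grant |
| $L_n$ | Queue length stated in REPORT $n$ |
| $K_n$, $B_n$ | Resulting grant, and its transmission time |
| $D_n=L_n-K_n$ | Packets left outside the gate |
| $U_n=M-K_n$ | Unused part of the limit |
| $A_n$ | Arrivals at the reporting ONU since its last REPORT |
| $R_n$ | $\lambda$ times the length of that cycle |

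We write $\bar B_I$ for the average of $B_i$ over $i\in I$, and $\bar D_n$ for the average of $D_{n-N+1},\dots,D_n$. The norm $\|\cdot\|$ is that of $L^2$, and $\Phi$ is the standard normal distribution function.

## III. Modeling of EPONs with Dependent ONUs

We use the model of [1] without its independence assumption.

- **A1.** There are $N\ge2$ identical ONUs with infinite buffers, polled cyclically.
- **A2.** Arrivals form independent Poisson processes of rate $\lambda$, and $0<\rho<1$.
- **A3.** Packet times are i.i.d. with mean one and finite third moment.
- **A4.** The overhead $G>0$ is deterministic, and there is no propagation delay.
- **A5.** The limit is an integer $M>\mu$, which is the stability condition.

### A. Recursion and Steady State

Suppose that grant $n$ is transmitted just before REPORT $n+d$, where $1\le d\le N$. The EPON has $d=N$. Classical polling, where the gate closes at the start of a visit, has $d=1$.

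Let $\Pi_n$ be unit-rate Poisson processes and $X_{n,i}$ packet times, all independent. With $J_n=\{n-d-N+1,\dots,n-d\}$, the network satisfies

$$\begin{aligned}
R_n&=\rho\,(G+\bar B_{J_n}), & A_n&=\Pi_n(R_n), & L_n&=D_{n-N}+A_n,\\
K_n&=\min(L_n,M), & D_n&=L_n-K_n, & B_n&=\sum_{i\le K_n}X_{n,i}.
\end{aligned} \tag{2}$$

Let $\mathcal F_n$ be generated by the inputs with first index at most $n$.

Start (2) empty at index $-T$. All its variables increase with $T$. Replacing every grant by $M$ bounds $D_n$ by the maximum of a random walk whose increments have mean $\rho(G+M)-M<0$ and a finite third moment. That maximum has a finite second moment [17]. Letting $T\to\infty$ thus gives a stationary, square-integrable solution, which is the steady state used below. Taking expectations gives $EA_n=EK_n=EB_n=ER_n=\mu$.

Each variable in (2) is nondecreasing in the packet times and nonincreasing in the gaps of the $\Pi_n$. By Harris' inequality for monotone functions of independent variables [18], any two of them have nonnegative covariance.

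The following parameters will be used throughout:

$$\kappa=\frac{N+2d-1}{2N},\qquad \delta=\frac{1-\rho}{\rho},\qquad \tau^2=\frac{\gamma}{2\kappa N\delta},$$

$$\sigma=\tau\sqrt\mu,\qquad \beta=\frac{M-\mu}{\sqrt\mu},\qquad \alpha=\frac{\mu}{\tau^2}=\frac{2\kappa NG}{\gamma}.$$

Here $1/2<\kappa<3/2$, and $\tau$ compares the common fluctuation with the individual one.

### B. Moments of the Cycle and the Grants

As a measure of the workload per ONU, define

$$Y_n=\bar D_n+\frac1{N^2}\sum_{l=d}^{d+N-1}\ \sum_{i=0}^{l-1}B_{n-i}. \tag{3}$$

The coefficients of the $B_i$ add up to $\kappa$. Since $\bar B_{J_n}-R_n=\delta(R_n-\mu)$, (2) gives

$$N(Y_n-Y_{n-1})=\xi_n-\delta(R_n-\mu), \tag{4}$$

where $\xi_n=(A_n-R_n)+(B_n-K_n)$. These are martingale differences, with

$$E[\xi_n^2\mid\mathcal F_{n-1}]=R_n+(\gamma-1)E[K_n\mid\mathcal F_{n-1}],\qquad E\xi_n^2=\gamma\mu. \tag{5}$$

**Lemma 1.** *We have*
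$$\operatorname{Cov}(R_0,Y_{-1})=\kappa\sigma^2+\frac{\delta}{2N}\operatorname{Var}R_0,\qquad \operatorname{Var}R_0\le3\sigma^2.$$

*Proof.* The identity follows from (4), (5) and $EY_0^2=EY_{-1}^2$.

For $d\le l<d+N$, the coefficient of $B_{-l}$ in $Y_{-1}$ is $(d+N-l)/N^2$. By stationarity, $\operatorname{Cov}(R_0,B_i)$ is unchanged when $i$ is reflected in the midpoint of $J_0$. We may therefore replace these coefficients by their average $(N+1)/(2N^2)$. All other terms of $Y_{-1}$ have nonnegative covariance with $R_0$, so
$$\operatorname{Cov}(R_0,Y_{-1})\ge\frac{N+1}{2N\rho}\operatorname{Var}R_0 .$$
Hence $\frac{N+\rho}{2N\rho}\operatorname{Var}R_0\le\kappa\sigma^2$, which gives the bound. ∎

**Lemma 2.** *We have $\operatorname{Var}K_0\le\mu+3\sigma^2$, and*

$$2\rho\,E[U_0\bar D_{d-1}]+\frac1N\sum_{i\in J_0}E(B_i-\bar B_{J_0})^2\le\gamma\mu. \tag{6}$$

*Proof.* Square the identity $K_N+D_N=D_0+A_N$, use $K_ND_N=MD_N$, and take expectations:

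$$2E[(M-R_N)D_0]=\mu+\operatorname{Var}R_0-\operatorname{Var}K_0. \tag{7}$$

Now $M-R_N=(1-\rho)(M-\mu)+\rho(M-\bar B_{J_N})$. For $i\in J_N$, neither $D_0$ nor $K_i$ depends on the packet times $X_{i,\cdot}$, so $E[B_iD_0]=E[K_iD_0]$. By stationarity,
$$E[(M-R_N)D_0]\ge\frac\rho N\sum_{i\in J_N}E[U_iD_0]=\rho E[U_0\bar D_{d-1}]\ge0 .$$
With Lemma 1, this proves the first claim.

Since $\operatorname{Var}B_0=\operatorname{Var}K_0+(\gamma-1)\mu$ and $\operatorname{Var}R_0\le\operatorname{Var}\bar B_{J_0}$, the right side of (7) is at most $\gamma\mu-(\operatorname{Var}B_0-\operatorname{Var}\bar B_{J_0})$. The difference in parentheses is the second term of (6). ∎

### C. Behavior near Full Load

A *heavy-traffic sequence* is a sequence of systems with a fixed packet-time distribution in which $\rho\to1$ and $G$ is bounded away from zero. Subject to this and to A1–A5, the parameters $N,d,G,M$ may vary arbitrarily. Then $\mu\to\infty$, and $\alpha$ is bounded away from zero. Limits of parameters carry the subscript $0$.

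**Lemma 3.** *Along a heavy-traffic sequence, for fixed $T$ and uniformly in $|n|\le TN$,*
$$\|B_n-R_0\|+\|K_n-R_0\|=O(\sqrt\mu),\qquad \|Y_n-Y_0\|=O(\sqrt{\mu/N}).$$
*Moreover, for each $\eta>0$,*

$$\limsup\Pr\{0<U_0\le\eta\sqrt\mu\}\le2\eta. \tag{8}$$

*Proof.* For $k\le N/2$, the set $J_0$ contains at least $N/2$ pairs $(i,i+k)$. Compare both members of each pair with $\bar B_{J_0}$ and use (6). This gives $\|B_k-B_0\|^2\le8\gamma\mu$. A bounded number of such steps covers any distance $O(N)$. Also $\|B_n-K_n\|^2=(\gamma-1)\mu$, and
$$\|\bar B_{J_0}-R_0\|=\delta\|R_0-\mu\|=O(\sqrt{\delta\mu/N}).$$
This proves the first bound. The second follows by summing (4), because the $\xi_n$ are orthogonal.

Given $\mathcal F_{-1}$, the variable $L_0$ is a shifted Poisson variable with atoms at most $R_0^{-1/2}$. Thus the event $R_0\ge\mu/4$ contributes at most $2\eta$ to (8). If $R_0<\mu/4$ and $U_0\le\eta\sqrt\mu$, then $K_0-R_0\ge3\mu/4-\eta\sqrt\mu$, which has vanishing probability. ∎

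Put
$$r=\frac{R_0-\mu}{\sigma},\qquad z=\frac{Y_{-1}-\kappa\mu}{\kappa\sigma},$$
so that $Er^2\le3$. Let $\mathcal G$ be the class of smooth functions on $\mathbb R$ whose derivative has compact support.

**Lemma 4.** *Along a heavy-traffic sequence, for each $g\in\mathcal G$,*

$$E[r\,g(z)]=E[(1+r/\sqrt\alpha)\,g'(z)]+o(1). \tag{9}$$

*Proof.* Let $s=\delta/(\kappa N)$, which tends to zero, and let $x=\xi_0\sqrt{2s/(\gamma\mu)}$. By (4), $z+x-sr$ has the same distribution as $z$. Lemmas 1 and 2 give $ER_0^2+EK_0^2=O(\mu^2)$. Rosenthal's inequality, applied conditionally to the two parts of $\xi_0$, then gives $E|\xi_0|^3=O(\mu^{3/2})$. Thus $E|x|^3=O(s^{3/2})$.

If $F'=g$, then
$$F(z+x-sr)-F(z)=(x-sr)g(z)+\tfrac12x^2g'(z)+O(|x|^3+s|rx|+s^2r^2).$$
Take expectations, divide by $s$, and use (5):
$$E[r\,g(z)]=E\Big[\frac{R_0+(\gamma-1)K_0}{\gamma\mu}\,g'(z)\Big]+O(\sqrt s).$$
By Lemma 3 we may replace $K_0$ by $R_0$. Finally, $R_0/\mu=1+r/\sqrt\alpha$. ∎

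To close (9), we must express $r$ through $z$. Let $Z_0,Z_1,\dots$ be independent standard normal variables, and define
$$S(b)=\sup_{k\ge0}\,(Z_1+\dots+Z_k-kb),\qquad p(b)=\Pr\{S(b)>0\},\qquad \varphi(b)=ES(b).$$
For $b\le0$ we have $\varphi(b)=\infty$. For $b>0$, Spitzer's formulas [17] give

$$p(b)=1-\exp\Big(-\sum_{k\ge1}\frac{\Phi(-b\sqrt k)}k\Big),\qquad -\varphi'(b)=\sum_{k\ge1}\Phi(-b\sqrt k). \tag{10}$$

On $(0,\infty)$, $p$ decreases strictly from $1$ to $0$, and $\varphi$ from $\infty$ to $0$. The variable $(S(b)+Z_0-b)^+$ is distributed as $S(b)$. Comparing first and second moments shows that $V(b)=(b-S(b)-Z_0)^+$ satisfies

$$EV(b)=b,\qquad \operatorname{Var}V(b)=1-2b\varphi(b). \tag{11}$$

The next theorem says that both a typical queue and the average backlog are in equilibrium with the current cycle length.

**Theorem 1.** *Consider a heavy-traffic sequence with $\tau$ bounded and $\beta\to\beta_0\in(0,\infty)$. Then*
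$$E|Y_{-1}-\kappa R_0-\bar D_0|=o(\sqrt\mu).$$
*Along any subsequence on which $(M-R_0)/\sqrt\mu\Rightarrow H$, we have $H>0$ almost surely, and*
$$\frac1{\sqrt\mu}\big(M-R_0,\ \bar D_0,\ L_0-M\big)\Rightarrow\big(H,\ \varphi(H),\ S(H)+Z_0-H\big),$$
*where the $Z_i$ are independent of $H$.*

Appendix A contains the proof. We call $H$ the *headroom*.

## IV. Optimum Transmission Window Size

### A. Overflow Probability

For $b,\beta,\tau>0$, define

$$w(b)=1+\frac1\kappa\sum_{k\ge1}\Phi(-b\sqrt k),\qquad f(b)=w(b)\exp\Big(-\frac1{\tau^2}\int_\beta^b(x-\beta)\,w(x)\,dx\Big), \tag{12}$$

$$\Psi_\tau(\beta)=\frac{\int_0^\infty p(b)f(b)\,db}{\int_0^\infty f(b)\,db},\qquad \Psi_0(\beta)=p(\beta). \tag{13}$$

For $\omega>0$, define
$$C_\alpha(\omega)=\Big[1+\omega\sqrt\alpha\int_0^1t^{\alpha-1}e^{(\alpha+\omega\sqrt\alpha)(1-t)}dt\Big]^{-1},\qquad C_\infty(\omega)=\Big[1+\frac{\omega\Phi(\omega)}{\Phi'(\omega)}\Big]^{-1}.$$
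The functions $\Psi_\tau$ and $C_\alpha$ are given the value $1$ at $0$ and the value $0$ at $\infty$.

**Theorem 2.** *The following hold along any heavy-traffic sequence.*

*(a) If $\tau\to\tau_0<\infty$, $\kappa\to\kappa_0$ and $\beta\to\beta_0\in[0,\infty]$, then*
$$\Pr\{L\ge M\}\to\Psi_{\tau_0}(\beta_0),$$
*where $\Psi$ is evaluated with $\kappa_0$. If $\tau_0>0$ and $0<\beta_0<\infty$, the headroom has density proportional to (12) at the limiting parameters.*

*(b) If $\tau\to\infty$, $\alpha\to\alpha_0\in(0,\infty]$ and $\beta/\tau\to\omega\in[0,\infty]$, then $\Pr\{L\ge M\}\to C_{\alpha_0}(\omega)$.*

*(c) Let $\chi(b)=(M-b\sqrt\mu)/\mu$, and let $\tilde H$ have density proportional to*

$$\frac{w(b)}{\chi(b)}\exp\Big(-\frac1{\tau^2}\int_\beta^b\frac{(x-\beta)\,w(x)}{\chi(x)}\,dx\Big),\qquad 0<b<M/\sqrt\mu. \tag{14}$$

*Then $\Pr\{L\ge M\}-Ep(\tilde H)\to0$. Equivalently, for any $G_{\min}>0$, this error vanishes as $\rho\to1$ uniformly in $N\ge2$, $1\le d\le N$, $G\ge G_{\min}$ and $M>\mu$.*

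Appendix B contains the proof. If $w$ were identically one, (12) would be a normal density up to a constant. The series in $w$ accounts for the backlog that accumulates near the limit.

The function $C_\infty$ is the Halfin–Whitt delay function of the M/M/$s$ queue [19], and $p$ is its counterpart for deterministic servers [9]. A large EPON therefore exhibits both classical laws, on the two sides of the regime $N(1-\rho)\asymp1$.

### B. Selection of the Window

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Under the conditions on $\tau,\kappa,\alpha$ in parts (a) and (b) of Theorem 2, respectively,*

$$M^*=\mu+\big(\Psi_{\tau_0}^{-1}(\varepsilon)+o(1)\big)\sqrt\mu,\qquad M^*=\mu+\big(C_{\alpha_0}^{-1}(\varepsilon)+o(1)\big)\frac{\mu}{\sqrt\alpha}. \tag{15}$$

*Proof.* Theorem 2 holds for every sequence of limits $M$, and the spacing of the available values of $\beta$, or of $\beta/\tau$ in case (b), tends to zero. A diagonal argument therefore shows that the limit functions are continuous on $[0,\infty]$. By compactness, the convergence is uniform in $M$.

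It remains to check that the limit functions decrease strictly. This is clear for $C_\alpha$ and $p$. For $\tau>0$, raising $\beta$ to $\beta'$ multiplies $f(b)$ by a constant times $\exp\big((\beta'-\beta)\tau^{-2}\int_1^bw\big)$. This factor increases strictly in $b$, while $p$ decreases strictly. Hence $\Psi_\tau(\beta')<\Psi_\tau(\beta)$. ∎

In our units, the window recommended in [1] is
$$\hat M=\Big\lceil\mu+b_\varepsilon\sqrt{\mu\Big(1+\frac{\gamma\rho^2}{N-\rho^2}\Big)}\,\Big\rceil,\qquad b_\varepsilon=\sqrt{2\log(1/\varepsilon)}.$$

**Corollary 2.** *Consider a heavy-traffic sequence with $d=N$, $M=\hat M$ and $N(1-\rho)\to\theta_0\in[0,\infty]$. The overflow probability has a limit $P(\varepsilon)$, and:*

1. *if $\theta_0=\infty$, then $P(\varepsilon)\le\varepsilon$ for every $\varepsilon\in(0,1)$;*
2. *if $0<\theta_0<\infty$, then $P(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$;*
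3. *if $\theta_0=0$, then $P(\varepsilon)=1$ for every $\varepsilon\in(0,1)$.*

*Proof.* In case 3, $\beta$ is bounded and $\tau\to\infty$, so Theorem 2(b) applies with $\omega=0$ along subsequences on which $\alpha$ converges. In the other cases $N\to\infty$ and $\beta\to b_\varepsilon$, so $P(\varepsilon)=\Psi_{\tau_0}(b_\varepsilon)$.

In case 1, apply the maximal inequality to the supermartingale $\exp(b(Z_1+\dots+Z_k-kb))$, $k\ge1$. It gives $p(b)\le e^{-b^2/2}$, which equals $\varepsilon$ at $b=b_\varepsilon$.

In case 2, Lemma 1 and Fatou's lemma give $E(H-b_\varepsilon)^2\le3\tau_0^2$. Since $w(b)\to1$ as $b\to\infty$, (12) shows that $H-b_\varepsilon\Rightarrow\mathcal N(0,\tau_0^2)$ as $\varepsilon\to0$. Using $p(b)\ge\Phi(-b)$, we get
$$P(\varepsilon)/\varepsilon\ge e^{b_\varepsilon^2/2}\,\Phi(1-b_\varepsilon)\Pr\{H\le b_\varepsilon-1\}\to\infty.\qquad∎$$

The examples of [1] use $N=32$, $G=1.512$ and $\gamma=1$, so $\tau^2=\rho/(95(1-\rho))$. At their subscribed load $0.7$ we have $\tau\approx0.16$, which is consistent with the accuracy they observe in simulation. The value $\tau=1$ is reached near $\rho=0.99$. As $\rho\to1$ with $\varepsilon=0.05$, (15) gives a limit of about $1.15$ for $M^*/\mu$, whereas $\hat M/\mu\to1$.

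### C. Window Size in the Presence of Malicious Users

The limit exists to protect disciplined users, so (1) should also hold for them when others misbehave. Consider an EPON with $N$ disciplined and $m\ge1$ malicious ONUs, in any cyclic order. All subscribe to the rate $\lambda$, and $\rho_E=(N+m)\lambda<1$. The disciplined ONUs send at this rate. Each malicious ONU sends $M$ packets of unit length in every cycle. Put
$$\mu_E=\frac{\rho_EG}{1-\rho_E},\qquad \theta=\frac{(N+m)(1-\rho_E)}{\rho_E}.$$

**Theorem 3.** *Fix $m$, $G$, the packet-time distribution and $\varepsilon\in(0,1)$. Let $N\to\infty$ and $\rho_E\to1$, with $\theta\to\theta_0\in[0,\infty]$. Set $\kappa_0=3/2$ and*
$$\tau_0^2=\frac{\gamma}{3(\theta_0+m)},\qquad q=\Big(1+\frac m\theta\Big)\Psi_{\tau_0}^{-1}(\varepsilon).$$
*The smallest stable limit for which the disciplined ONUs satisfy (1) obeys*
$$M^*-\mu_E\sim\frac{q^2}2+\sqrt{\frac{q^4}4+q^2\mu_E}.$$
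*In particular, if $N^2(1-\rho_E)\to0$, then*
$$M^*\sim\Big(\frac{m\,\Psi_{\tau_0}^{-1}(\varepsilon)}{N(1-\rho_E)}\Big)^2.$$

*Proof.* Each cycle of a disciplined ONU contains one TW of every malicious ONU. The disciplined ONUs therefore satisfy (2) exactly, with $d=N$, load $\rho=N\lambda$ and overhead $((N+m)G+mM)/N\ge G$. For any choice of stable limits they form a heavy-traffic sequence, with parameters
$$\mu=\frac{\theta\mu_E+mM}{\theta+m},\qquad \tau^2=\frac{\gamma}{2\kappa(\theta+m)},\qquad \beta=\frac{\theta}{\theta+m}\cdot\frac{M-\mu_E}{\sqrt\mu}.$$
Stability is equivalent to $M>\mu_E$. As $M$ increases, $\beta$ increases from $o(1)$ to infinity in steps of at most $\mu_E^{-1/2}$. Theorem 2(a) allows the overhead to depend on $M$, so the argument of Corollary 1 gives $\beta\to\Psi_{\tau_0}^{-1}(\varepsilon)$ at $M=M^*$.

It follows that $\mu\sim M^*$. Hence $x=M^*-\mu_E$ satisfies $x=(1+o(1))\,q\sqrt{\mu_E+x}$, and solving this quadratic proves the first claim. If $N^2(1-\rho_E)\to0$, then $\mu_E/q^2=O(N\theta)\to0$, which gives the second. ∎

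Without malicious users, (15) keeps $M^*$ of the order of the mean grant. In the last regime of Theorem 3, a single malicious ONU forces $M^*/\mu_E\to\infty$.

## V. Conclusion

Near full load, whether the ONUs of a gated-limited EPON can be treated as independent is decided by $N(1-\rho)$. When this product is of order one, they share a random headroom with density proportional to (12), and the optimum window is found by inverting (13). The same law determines the window of a large network with a few saturated users. Our results are limits for identical disciplined ONUs. They give no rate of convergence and do not cover unequal subscriptions or propagation delay.

## Appendix A: Proof of Theorem 1

Bounded $\tau$ implies $N\to\infty$. By Lemmas 1 and 2, $\|R_0-\mu\|$ and $\|B_0-\mu\|$ are $O(\sqrt\mu)$. In this appendix, $\simeq$ means that the difference of the two sides is $o(\sqrt\mu)$ in $L^1$.

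**Step 1: The mean backlog is $O(\sqrt\mu)$.** We have
$$(M-\mu)ED_0=E[U_0\bar D_{d-1}]+\operatorname{Cov}(K_0,\bar D_{d-1}).$$
The first term is $O(\mu)$ by (6). Since $\bar D_{d-1}$ does not depend on $X_{0,\cdot}$, the second equals $\operatorname{Cov}(B_0,\bar D_{d-1})$. By Harris' inequality this is at most $\operatorname{Cov}(B_0,Y_{d-1})$. By Lemma 3, the latter differs by $o(\mu)$ from
$$\frac1N\sum_{l=d}^{d+N-1}\operatorname{Cov}(B_0,Y_{l-1})=\frac1\rho\operatorname{Cov}(R_0,Y_{-1}),$$
which is $O(\mu)$ by Lemma 1. As $\beta_0>0$, we get $ED_0=O(\sqrt\mu)$.

**Step 2: The cycle length changes slowly.** We show that for fixed $T$, uniformly in $|n|\le TN$,

$$R_n\simeq R_0,\qquad Y_n\simeq\bar D_n+\kappa R_0,\qquad \bar D_n\simeq\bar D_0. \tag{16}$$

Fix $x<\beta_0$ and let $c=\mu+x\sqrt\mu$, which eventually lies in $(0,M)$. Mark with a superscript $c$ the stationary solution of (2) with the same inputs, but with $R_n$ replaced by $c$. Its $N$ queues are independent. The computation of (7) gives $\operatorname{Var}K_0^c\le c$, so $B_0^c$ has mean $c$ and variance at most $\gamma c$.

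Both $K$ and $D$ are nondecreasing functions of $L$, so
$$(K_n-K_n^c)^++(D_n-D_n^c)^+=(L_n-L_n^c)^+\le(D_{n-N}-D_{n-N}^c)^++(A_n-A_n^c)^+.$$
Taking expectations and using stationarity,
$$E(B_0-B_0^c)^+=E(K_0-K_0^c)^+\le E(A_0-A_0^c)^+=E(R_0-c)^+.$$
Thus, for any block $I$ of at most $N$ consecutive indices,

$$E(\bar B_I-c)^+\le E(R_0-c)^++\sqrt{\gamma c/|I|}. \tag{17}$$

Split $J_0$ into consecutive blocks $I_1,I_2$ with $|I_1|/N\to t\in(0,1)$. Let $(u_1,u_2)$ be a subsequential joint limit of the variables $(\bar B_{I_j}-\mu)/\sqrt\mu$. Then $(R_0-\mu)/\sqrt\mu$ converges jointly with them to $u=tu_1+(1-t)u_2$. The $L^2$ bounds make these limits centered and square integrable. They are at most $\beta_0$, because $K_i\le M$ and the $B_i-K_i$ are martingale differences.

By (17), $E(u_j-x)^+\le E(u-x)^+$ for $x<\beta_0$, and both sides vanish for other $x$. Hence $u_j$ is below $u$ in convex order, and $Eu_j^2\le Eu^2$. Therefore
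$$t(1-t)E(u_1-u_2)^2=tEu_1^2+(1-t)Eu_2^2-Eu^2\le0 .$$
So $u_1=u_2=u$, and

$$\frac1N\sum_{i\in I_j}(B_i-R_0)\simeq0,\qquad j=1,2. \tag{18}$$

For $t\in\{0,1\}$, (18) follows from the $L^2$ bounds and $\bar B_{J_0}\simeq R_0$. By taking subsequences, it holds uniformly over all splittings.

For $0\le n\le N/2$, the set $J_0\cap J_n$ has at least $N/2$ elements and is an end block of both $J_0$ and $J_n$. So (18) and stationarity give $R_n\simeq R_0$, and iteration extends this to $|n|\le TN$. Every block of length at most $N$ begins some $J_n$. Consequently (18) holds uniformly for all blocks within distance $O(N)$ of the origin.

Applying this to the inner sums of (3) gives the second relation in (16). The third follows from Lemma 3. In particular, the first claim of the theorem holds.

**Step 3: The limit of one queue.** By Step 1, we may pass to a further subsequence on which $(M-R_0,\bar D_0)/\sqrt\mu\Rightarrow(H,Q)$, with $Q$ finite.

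Fix $k$ and let $n_0=-(k+2)N$. Uniformly in $n_0<n\le0$,
$$E|A_n-\Pi_n(R_{n_0})|=E|R_n-R_{n_0}|=o(\sqrt\mu).$$
Given $\mathcal F_{n_0}$, the variables $\Pi_n(R_{n_0})$ are i.i.d. Poisson. By (16), we may replace $(R_0,\bar D_0)$ by the $\mathcal F_{n_0}$-measurable pair $(R_{n_0},\bar D_{n_0})$. The central limit theorem then gives, jointly with $(H,Q)$,

$$\big((A_{-iN}-M)/\sqrt\mu\big)_{0\le i\le k}\Rightarrow(Z_i-H)_{0\le i\le k}, \tag{19}$$

with the $Z_i$ independent of $(H,Q)$.

Let $D_n^{(k)}=\max_{0\le j\le k}\sum_{0\le i<j}(A_{n-iN}-M)$. Iterating (2) gives

$$D_n=\max\Big\{D_n^{(k)},\ D_{n-kN}+\sum_{0\le i<k}(A_{n-iN}-M)\Big\}. \tag{20}$$

When each $A_i$ is replaced by $\Pi_i(R_{n_0})$, the variables $D_n^{(k)}$, $-N<n\le0$, become conditionally i.i.d. with second moments $O(\mu)$. Their average, divided by $\sqrt\mu$, thus converges jointly with $(H,Q)$ to $\varphi_k(H)$, where $\varphi_k(b)=E\max_{0\le j\le k}(Z_1+\dots+Z_j-jb)$. Hence $Q\ge\varphi_k(H)$ for every $k$, and

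$$Q\ge\varphi(H). \tag{21}$$

As $Q$ is finite, $H>0$ almost surely.

By Step 1, (19) and (20), for every $T>0$,
$$\limsup\Pr\{D_{-N}\ne D_{-N}^{(k)}\}\le O(1/T)+\Pr\{Z_1+\dots+Z_k-kH\ge-T\}.$$
The right side vanishes as $k\to\infty$ and then $T\to\infty$. Since $L_0=D_{-N}+A_0$, we conclude that, jointly with $(H,Q)$,
$$(L_0-M)/\sqrt\mu\Rightarrow S(H)+Z_0-H,\qquad U_0/\sqrt\mu\Rightarrow V(H).$$

**Step 4: Equality in (21).** Strict inequality would mean that a vanishing fraction of the ONUs holds a positive fraction of the backlog. We exclude this with (6). By (16), (11) and Fatou's lemma,
$$\liminf\mu^{-1}E[U_0\bar D_{d-1}]\ge E[V(H)Q]=E[HQ].$$

Next, $B_0-R_0=(B_0-K_0)+(M-R_0)-U_0$. The central limit theorem for the packet times gives
$$(B_0-R_0)/\sqrt\mu\Rightarrow\sqrt{\gamma-1}\,Z'+H-V(H),$$
where $Z'$ is an independent standard normal variable. By (11), this limit has second moment $\gamma-2E[H\varphi(H)]$.

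By (16), $B_i-\bar B_{J_0}\simeq B_i-R_i$ uniformly in $i\in J_0$, and $B_i-R_i$ is distributed as $B_0-R_0$. Fatou's lemma, applied to the smallest term of the sum in (6), gives
$$\liminf\frac1{N\mu}\sum_{i\in J_0}E(B_i-\bar B_{J_0})^2\ge\gamma-2E[H\varphi(H)].$$

Inserting both bounds in (6) yields $E[HQ]\le E[H\varphi(H)]$, and the right side is at most $1/2$ by (11). With (21) and $H>0$, this forces $Q=\varphi(H)$. ∎

## Appendix B: Proof of Theorem 2

We first solve the limiting form of (9), allowing mass at $+\infty$.

**Lemma 5.** *Let $h$ be nondecreasing and Lipschitz on $\mathbb R$, with $h(-\infty)=-\infty$ and $h(\infty)=\omega\in[0,\infty)$. Let $a=1+h/\sqrt{\alpha_0}$, where $\alpha_0\in(0,\infty]$. Suppose that $\zeta$ takes values in $(-\infty,\infty]$, that $a(\zeta)\ge0$ and $E|h(\zeta)|<\infty$, and that*

$$E[h(\zeta)g(\zeta)]=E[a(\zeta)g'(\zeta)]\quad\text{for all }g\in\mathcal G. \tag{22}$$

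*If $\omega=0$, then $\zeta=\infty$ almost surely. If $\omega>0$, then $\zeta$ has density proportional to $\pi=a^{-1}\exp(-\int h/a)$ on $\{a>0\}$. Conversely, this density satisfies (22).*

*Proof.* Let $\nu$ be the law of $\zeta$. On the interval $\{a>0\}$, (22) says that $(a\nu)'=-h\nu$ in the sense of distributions. So $\nu$ is a multiple of $\pi$ there.

If $\omega=0$, then $\pi$ is not integrable at infinity, and the multiple is zero. If $\omega>0$, then $a\pi$ vanishes at both ends of the interval. At a finite left end this holds because $a$ is Lipschitz, so that $\int1/a$ diverges. Since $(a\pi)'=-h\pi$ and $h$ is bounded away from zero near both ends, $\pi$ is integrable. It satisfies (22) by integration by parts.

In either case, the part of $\nu$ on $\{a=0\}\cup\{\infty\}$ satisfies (22) by itself. On $\{a=0\}$ we have $h<0$, so nonnegative test functions vanishing near infinity show that this set has no mass. Then $g=1$ gives $\omega\,\nu(\{\infty\})=0$. ∎

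By Lemma 2 and Chebyshev's inequality,
$$\Pr\{L\ge M\}=\Pr\{K_0=M\}\le(1+3\tau^2)/\beta^2.$$
This settles $\beta_0=\infty$ in (a) and $\omega=\infty$ in (b). Below, the bound $Er^2\le3$ justifies each passage to the limit in (9).

**Part (a).** If $\beta_0=0$, then $EU_0=o(\sqrt\mu)$, and (8) gives $\Pr\{U_0>0\}\to0$.

Let $0<\beta_0<\infty$. The variables $(M-R_0)/\sqrt\mu=\beta-\tau r$ are tight. Along a convergent subsequence, Theorem 1 gives $\Pr\{L\ge M\}\to Ep(H)$. If $\tau_0=0$, then $H=\beta_0$. Otherwise, Theorem 1 shows that $(r,z)$ converges to $(h(\zeta),\zeta)$, where

$$h(\zeta)=\frac{\beta_0-H}{\tau_0},\qquad \zeta=\frac{\beta_0-H}{\tau_0}+\frac{\varphi(H)}{\kappa_0\tau_0}. \tag{23}$$

By (10), the map $H\mapsto\zeta$ is a bijection from $(0,\infty)$ to $\mathbb R$ with derivative $-w(H)/\tau_0$. So (23) defines a function $h$ with slope $1/w\le1$ and $h(\infty)=\beta_0/\tau_0$.

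Since $\alpha=\mu/\tau^2\to\infty$, Lemmas 4 and 5 show that $\zeta$ has density proportional to $\exp(-\int h)$. Changing the variable to $H$ gives (12). The limit is therefore the same along all subsequences.

**Part (b).** Let $\omega<\infty$, and put $u=U_0/\sigma$ and $y=\bar D_{d-1}/(\kappa\sigma)$. Both are nonnegative, and (6) gives $E[uy]=O(\tau^{-2})$. Since $\sqrt\mu=o(\sigma)$, Lemma 3 and (3) give
$$r=\omega-u+o(1),\qquad z=\omega-u+y+o(1)$$
in $L^2$. As $\min(u,y)^2\le uy$, it follows that
$$u=(\omega-z)^++o(1),\qquad y=(z-\omega)^++o(1),\qquad r=\min(z,\omega)+o(1).$$
Thus $z$ is tight in $(-\infty,\infty]$. Also $1+r/\sqrt\alpha=R_0/\mu\ge0$. By Lemmas 4 and 5, $z$ converges to the variable $\zeta$ of Lemma 5 with $h(x)=\min(x,\omega)$. Its law has no atom at $\omega$.

Overflow means $u=0$, so $\Pr\{L_0\ge M,\ z<\omega-\eta\}\to0$ for each $\eta>0$. In the other direction,
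$$\Pr\{L_0<M,\ z>\omega+2\eta\}\le\Pr\{0<U_0\le\eta\sqrt\mu\}+\Pr\{uy>\eta^2/\tau\}+o(1).$$
By (8) and Markov's inequality, the right side is at most $2\eta+o(1)$. Hence $\Pr\{L\ge M\}\to\Pr\{\zeta>\omega\}$, which is $1$ if $\omega=0$.

Let $\omega>0$. If $\alpha_0=\infty$, the density of $\zeta$ is proportional to $e^{-x^2/2}$ below $\omega$ and to $e^{-\omega^2/2-\omega(x-\omega)}$ above it. If $\alpha_0<\infty$, put $\ell=1+\omega/\sqrt{\alpha_0}$. The density of $1+\zeta/\sqrt{\alpha_0}$ is then continuous at $\ell$, is proportional to $x^{\alpha_0-1}e^{-\alpha_0x}$ on $(0,\ell)$, and decays exponentially with rate $\alpha_0(1-1/\ell)$ above $\ell$. In both cases, integration gives $\Pr\{\zeta>\omega\}=C_{\alpha_0}(\omega)$.

**Part (c).** Every heavy-traffic sequence has a subsequence covered by (a) or (b). It suffices to show that $Ep(\tilde H)$ has the stated limit along each such subsequence. Put
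$$\tilde r=\frac{\beta-\tilde H}{\tau},\qquad \tilde z=\tilde r+\frac{\varphi(\tilde H)}{\kappa\tau}.$$
Since $\chi(\tilde H)=1+\tilde r/\sqrt\alpha$, the change of variable (23) turns (14) into the density of Lemma 5, at the current parameter values. So $(\tilde r,\tilde z)$ satisfies (9) with no error term. The exponential right tail also permits the test function $g(x)=x$.

It follows that $E\tilde r=0$ and $E[\tilde r\tilde z]=1$. As $\varphi(\tilde H)$ increases with $\tilde r$, we get $E\tilde r^2\le1$. In particular,
$$E\tilde H=\beta,\qquad \operatorname{Var}\tilde H\le\tau^2.$$
These two moments settle (a) when $\tau_0=0$ or $\beta_0\in\{0,\infty\}$, and (b) when $\omega=\infty$.

In the remaining case of (a), the monotone functions expressing $\tilde r$ through $\tilde z$ converge to the function $h$ of (23), uniformly on each $[-T,\infty]$. Lemma 5 identifies the limit of $\tilde z$, and hence $\tilde H\Rightarrow H$.

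In the remaining case of (b), take $u=\tilde H/\tau$ and $y=\varphi(\tilde H)/(\kappa\tau)$. By (11), $uy\le1/(2\kappa\tau^2)$, so the argument of part (b) gives $\tilde z\Rightarrow\zeta$. On $\{\tilde z<\omega-\eta\}$ we have $\tilde H\to\infty$ uniformly. On $\{\tilde z>\omega+\eta\}$ we have $\varphi(\tilde H)\to\infty$, and so $\tilde H\to0$ uniformly. Therefore $Ep(\tilde H)\to\Pr\{\zeta>\omega\}$. ∎

## References

[1] H. Huang, T. Ye, T. T. Lee, and W. Hu, "Optimum transmission window for EPONs with gated-limited service," arXiv:1705.09433, 2017.

[2] G. Kramer, B. Mukherjee, and G. Pesavento, "IPACT: A dynamic protocol for an Ethernet PON (EPON)," *IEEE Commun. Mag.*, vol. 40, no. 2, 2002.

[3] F. Aurzada, M. Scheutzow, M. Herzog, M. Maier, and M. Reisslein, "Delay analysis of Ethernet passive optical networks with gated service," *J. Opt. Netw.*, vol. 7, no. 1, 2008.

[4] E. G. Coffman, A. A. Puhalskii, and M. I. Reiman, "Polling systems in heavy traffic: A Bessel process limit," *Math. Oper. Res.*, vol. 23, 1998.

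[5] R. D. van der Mei, "Towards a unifying theory on branching-type polling systems in heavy traffic," *Queueing Syst.*, vol. 57, 2007.

[6] S. C. Borst, O. J. Boxma, and H. Levy, "The use of service limits for efficient operation of multistation single-medium communication systems," *IEEE/ACM Trans. Netw.*, vol. 3, 1995.

[7] M. A. A. Boon and E. M. M. Winands, "Heavy-traffic analysis of k-limited polling systems," arXiv:1408.0149, 2014; and "Critically loaded k-limited polling systems," arXiv:1505.04996, 2015.

[8] T. M. M. Meyfroyt, M. A. A. Boon, S. C. Borst, and O. J. Boxma, "Performance of large-scale polling systems with branching-type and limited service," *Perform. Eval.*, vol. 133, 2019.

[9] P. Jelenković, A. Mandelbaum, and P. Momčilović, "Heavy traffic limits for queues with many deterministic servers," *Queueing Syst.*, vol. 47, 2004.

[10] J. S. H. van Leeuwaarden, B. W. J. Mathijsen, and B. Zwart, "Economies-of-scale in many-server queueing systems: Tutorial and partial review of the QED Halfin–Whitt heavy-traffic regime," *SIAM Rev.*, vol. 61, 2019.

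[11] R. Atar, "Mean field limits of large Jackson networks in heavy traffic," arXiv:2606.01209, 2026.

[12] E. Altman, P. Konstantopoulos, and Z. Liu, "Stability, monotonicity and invariant quantities in general polling systems," *Queueing Syst.*, vol. 11, 1992.

[13] O. J. Boxma and W. P. Groenendijk, "Pseudo-conservation laws in cyclic-service systems," *J. Appl. Probab.*, vol. 24, 1987.

[14] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Syst.*, vol. 72, 2012.

[15] A. Braverman, J. G. Dai, and J. Feng, "Stein's method for steady-state diffusion approximations: An introduction through the Erlang-A and Erlang-C models," *Stoch. Syst.*, vol. 6, 2016.

[16] F. Rezakhanlou, "Hydrodynamic limit for attractive particle systems on $\mathbb Z^d$," *Commun. Math. Phys.*, vol. 140, 1991.

[17] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003, chs. VIII and X.

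[18] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.

[19] S. Halfin and W. Whitt, "Heavy-traffic limits for queues with many exponential servers," *Oper. Res.*, vol. 29, 1981.
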